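# A Short Proof of the Convergence Rate of Robust On-Policy Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) agent can reproduce the action frequencies of a target policy more accurately by correcting its past choices than by sampling independently. The main theorem of Zhong et al. (2022) quantifies this effect for their method, Robust On-Policy Sampling (ROS). After $m$ visits to a state, the KL-divergence of the empirical policy from the target is $O_p(1/m^2)$ under ROS and $O_p(1/m)$ under on-policy sampling. The original proof uses a two-sided count lemma, a multivariate Taylor expansion, and the chi-square limit law for the likelihood-ratio statistic. In this paper, we give a self-contained proof that needs none of them. The inequality $\log u\le u-1$ reduces both rates to one sum of squares. Under on-policy sampling, its mean comes from the binomial variance. Under ROS, we bound it by looking at the last time each action was taken. The resulting bounds have explicit constants and hold for every $m$.

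## 1 Introduction

Many RL algorithms need data whose action frequencies agree with a target policy. Independent draws from that policy agree with it only on average. As an example, take a state in which the target gives probability $1/4$ to action A and $3/4$ to action B. After 400 independent draws, the count of A has mean 100 and standard deviation close to 9. Now suppose the agent refuses any action that is currently ahead of its share. Then the counts are exact after every fourth visit.

Zhong et al. (2022) turn this kind of correction into a gradient method, ROS, for collecting policy evaluation data. Their central theoretical claim is that ROS data approaches the target policy faster than on-policy samples do. It is formalized in their Theorem 2, which gives KL rates of $1/m^2$ and $1/m$. They prove the two rates by separate asymptotic arguments, expanding the divergence for the first and citing a limit theorem for the second.

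The example suggests a question: does one elementary calculation account for both rates? We show that it does. The only property of ROS that matters is that it never takes an over-sampled action, and the only property of the divergence needed to exploit this is a tangent-line bound on the logarithm.

Our contribution has two parts. First, we prove the full theorem, starting from the gradient update, without citing any lemma or limit theorem. Second, the proof gives more than the original statement. Its bounds hold at every sample size, and the ROS bound holds on every run and extends to runs that start from off-policy data.

## 2 Related Work

The closest work is Zhong et al. (2022, Appendix B), whose proof is the simplest earlier proof of the full theorem that we know. We follow them in identifying the softmax gradient with the vector of count errors. Corrado and Hanna (2026) extend their result on state frequencies beyond acyclic environments and adapt ROS to policy gradient learning. Corrado and Hanna (2025) treat several agents. These works broaden the method, whereas we keep the original setting and shorten its analysis.

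Keeping counts close to given proportions is the classical chairman assignment problem (Tijdeman, 1980). In the treatment of Angel et al. (2009), over-sampling is excluded immediately by the choice of eligible actions, and the effort goes into a sharp bound on under-sampling. The tracking lemma of Garivier and Kaufmann (2016) passes from a one-sided count bound to a two-sided one because the errors sum to zero, as does Lemma 1 of Zhong et al. Examining the last time an action was chosen is a standard device in bandit allocation (e.g., Antos et al., 2008). Our counting step uses these ideas, and we claim no new discrepancy result.

Frequency errors of order $1/m$ are also known for the hunger game of Li and Propp (2021), which contains the largest-deficit rule as a special case (Huang and Tian, 2026), and for the randomized sampler of McNulty and Raban (2026). We do not need the theory of these more general processes.

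Finally, bounding the KL-divergence by the chi-square divergence is standard. Paninski (2003) used this comparison to show that $m$ i.i.d. samples on $k$ symbols have expected divergence at most $\log(1+(k-1)/m)$; see Agrawal (2020) for tail bounds. The on-policy half of our proof is Paninski's calculation in a slightly weaker form. Our observation is that the same comparison, with only a one-sided count bound, also replaces the whole asymptotic analysis of ROS.

## 3 Preliminaries

This section fixes the setting, which is that of Zhong et al. (2022), and describes the two ways of collecting data.

### 3.1 Notation

The environment is an episodic Markov decision process (MDP) with finite state set $\mathcal S$, finite action set $\mathcal A$, horizon $l$, transition function $P$, and initial distribution $d_0$. Let $k=|\mathcal A|\ge2$. As in the original paper, the time-step is part of the state. Thus $\mathcal S$ splits into layers $\mathcal S_0,\dots,\mathcal S_{l-1}$, and a trajectory visits each state at most once.

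The evaluation policy is $\pi_e$. We write $d^t_{\pi_e}$ for its state distribution at time $t$, and $d^t_n$ for the empirical state distribution at time $t$ in $n$ collected trajectories. *On-policy sampling* collects i.i.d. trajectories by running $\pi_e$.

### 3.2 Sampling Error

Fix a state $s$ and put $p(a)=\pi_e(a|s)$. Let $N_m(a)$ count the uses of action $a$ in the first $m$ visits to $s$. The empirical policy at $s$ is $q_m=N_m/m$, and the *excess* of action $a$ is

$$x_m(a)=N_m(a)-m\,p(a),\qquad\text{so that}\qquad \sum_a x_m(a)=0 .$$

An action is *over-sampled* when its excess is positive. Sampling error is measured by

$$D_{\mathrm{KL}}(q_m\|p)=\sum_a q_m(a)\log\frac{q_m(a)}{p(a)},$$

with natural logarithms and $0\log0=0$.

The phrase "$s$ is visited $m$ times" can mean that we stop at the $m$-th visit, or that we condition on $m$ visits in a fixed number of trajectories. Our results hold under either reading.

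### 3.3 Robust On-Policy Sampling

Let $\pi_e=\pi_{\boldsymbol\theta_e}$ belong to a differentiable family of policies. Let $\mathcal L(\boldsymbol\theta)$ be the average of $\log\pi_{\boldsymbol\theta}(a'|s')$ over all pairs $(s',a')$ recorded so far, with $\mathcal L=0$ when there are none. ROS draws its next action from the policy with parameters

$$\boldsymbol\theta_e-\alpha\nabla\mathcal L(\boldsymbol\theta_e),$$

where $\alpha>0$ is a step size. Unless stated otherwise, collection starts with no data.

## 4 ROS Convergence

We first state the rate theorem and then a consequence for state frequencies. Appendix A contains the entire proof of the theorem, and Appendix B proves the additional claims. We work under Assumption 2 of Zhong et al.

**Assumption 1.** The policies are tabular softmax policies, $\pi_{\boldsymbol\theta}(a|s)\propto e^{\theta_{s,a}}$, and each ROS action is drawn from the limit of the behavior policy as $\alpha\to\infty$.

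Softmax probabilities are positive, so $p_{\min}=\min_a p(a)>0$. If logits of $-\infty$ are allowed, neither method takes the corresponding actions, and we can delete them.

**Theorem 1** (Theorem 2 of Zhong et al., with explicit constants). *Let Assumption 1 hold and let $s$ be visited $m\ge1$ times. Then*

$$D_{\mathrm{KL}}(q_m\|p)\le\frac{k(k-1)}{p_{\min}\,m^2}\qquad\text{on every run of ROS,}$$

$$\mathbf E\big[D_{\mathrm{KL}}(q_m\|p)\big]\le\frac{k-1}{m}\qquad\text{under on-policy sampling.}$$

*In particular, the divergence is $O_p(1/m^2)$ in the first case and $O_p(1/m)$ in the second.*

**Corollary 1** (Theorem 1 of Zhong et al.). *Under Assumption 1, ROS satisfies $d_n^t(s)\to d_{\pi_e}^t(s)$ almost surely as $n\to\infty$, for every $s\in\mathcal S$ and $0\le t<l$.*

**Remark 1.** The first bound holds for every rule that avoids over-sampled actions. The rule may be randomized, and it need not choose the most under-sampled action.

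**Remark 2.** Suppose ROS starts from arbitrary data containing $m_0$ visits to $s$, and these are counted in $N_m$. The first bound then holds for $m\ge m_0$ with an extra factor $c^2$, where $c=\max\{1,\max_a x_{m_0}(a)\}$.

**Remark 3.** Like the original statement, Theorem 1 consists of two upper bounds. The gap between them is real: under on-policy sampling, the divergence is not $o_p(1/m)$.

## 5 Discussion and Future Work

The table compares our proof with the original. Both begin by computing the softmax gradient.

| Task | Zhong et al. (2022) | Appendix A |
|---|---|---|
| Control the ROS counts | Two-sided bound, by contradiction and descent through earlier visits | One-sided bound (2), from a single visit |
| Obtain the ROS rate | Taylor series in $k-1$ coordinates, a cited Hessian, and an argument for the higher-order terms | Inequalities (1) and (3) |
| Obtain the on-policy rate | Chi-square limit law cited from Mardia et al. (2020), then tightness | Inequality (1), the binomial variance, and Markov's inequality |

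Most of the saving comes from the fact that (1) holds on the whole probability simplex. There is no remainder to estimate, and we need not first know that $q_m$ is close to $p$.

Our argument has limits. It does not identify the limiting distribution under on-policy sampling, which appears in the original proof but not in the theorem. We also have not optimized the dependence on $k$. Finite step sizes and function approximation lie outside Assumption 1. In those settings ROS can take over-sampled actions, so future work would need a substitute for (2), although (1) still applies to finite action sets.

We do not reprove Theorem 3 of Zhong et al., a separate bound on the squared error of the Monte Carlo value estimate, because it fails as stated. Take $l=8$, no discounting, and a uniform policy on two actions. Let the first action select one of two deterministic chains, one paying 1 at all eight steps and the other paying 0. A single trajectory has squared error 16, while their bound is at most $8\sqrt{4\log2}<14$. The rate theorem does not depend on that result.

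## 6 Conclusion

We have given an elementary proof of the sampling-error rates of ROS and on-policy sampling. In both cases, $m^2$ times the divergence is at most a weighted sum of squared excesses. Independent sampling makes the mean of this sum grow linearly in $m$, while avoiding over-sampled actions keeps it bounded.

## References

- R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 2020. arXiv:1904.02291.
- O. Angel, A. E. Holroyd, J. B. Martin, and J. Propp. Discrete low-discrepancy sequences. arXiv:0910.1077, 2009.
- A. Antos, V. Grover, and C. Szepesvári. Active learning in multi-armed bandits. In *Algorithmic Learning Theory*, 2008.
- N. E. Corrado and J. P. Hanna. Centralized adaptive sampling for reliable co-training of independent multi-agent policies. arXiv:2508.01049, 2025.
- N. E. Corrado and J. P. Hanna. On-policy policy gradient reinforcement learning without on-policy sampling. *Transactions on Machine Learning Research*, 2026. arXiv:2311.08290.
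- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. In *Conference on Learning Theory*, 2016.
- Z. Huang and A. Tian. Primitive periods in greedy chip-firing games. arXiv:2610.08949, 2026.
- R. Li and J. Propp. A greedy chip-firing game. arXiv:2102.00346, 2021.
- J. Mardia, J. Jiao, E. Tánczos, R. D. Nowak, and T. Weissman. Concentration inequalities for the empirical distribution of discrete distributions: beyond the method of types. *Information and Inference*, 9(4):813–850, 2020.
- Z. McNulty and D. Raban. Self-balancing sequential sampling: fast convergence with controlled predictability. arXiv:2607.20818, 2026.
- L. Paninski. Estimation of entropy and mutual information. *Neural Computation*, 15(6):1191–1253, 2003.
- R. Tijdeman. The chairman assignment problem. *Discrete Mathematics*, 32:323–330, 1980.
- R. Zhong, D. Zhang, L. Schäfer, S. V. Albrecht, and J. P. Hanna. Robust on-policy sampling for data-efficient policy evaluation in reinforcement learning. In *Advances in Neural Information Processing Systems*, 2022. arXiv:2111.14552.

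## A Proof of Theorem 1

*Proof.* However the actions are chosen, $\log u\le u-1$ and $\sum_a(q_m(a)-p(a))=0$ give

$$D_{\mathrm{KL}}(q_m\|p)\le\sum_a q_m(a)\,\frac{q_m(a)-p(a)}{p(a)}=\sum_a\frac{(q_m(a)-p(a))^2}{p(a)}=\frac1{m^2}\sum_a\frac{x_m(a)^2}{p(a)}. \tag{1}$$

**On-policy sampling.** Given which trajectories visit $s$, the actions taken there are independent with law $p$. So $N_m(a)$ is binomial, and $\mathbf E[x_m(a)^2]=m\,p(a)(1-p(a))$. The right side of (1) therefore has mean $(k-1)/m$. By Markov's inequality, $\Pr\big(mD_{\mathrm{KL}}(q_m\|p)>C\big)\le(k-1)/C$ for all $C>0$, which is the $O_p(1/m)$ claim.

**ROS.** At $\boldsymbol\theta_e$, the derivative of $\log\pi_{\boldsymbol\theta}(a'|s')$ in $\theta_{s,a}$ is $\mathbf 1\{s'=s\}\big(\mathbf 1\{a'=a\}-p(a)\big)$. Summed over data containing $j$ visits to $s$, this equals $x_j(a)$. Hence visit $j+1$ selects $a$ with probability proportional to $p(a)e^{-\alpha x_j(a)/T}$, where $T$ is the number of recorded pairs (or 1 if there are none). As $\alpha\to\infty$, this weight vanishes if $x_j(a)>0$. The total weight stays at least $p_{\min}$, because some excess is nonpositive. Thus ROS never takes an over-sampled action.

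If the last use of $a$ among the first $m$ visits was at visit $j+1$, it follows that

$$N_m(a)=N_j(a)+1\le j\,p(a)+1\le m\,p(a)+1. \tag{2}$$

So $x_m(a)\le1$, which also holds if $a$ was never used. The $k$ numbers $1-x_m(a)$ are thus nonnegative. Since the excesses sum to zero,

$$k+\sum_a x_m(a)^2=\sum_a\big(1-x_m(a)\big)^2\le\Big(\sum_a\big(1-x_m(a)\big)\Big)^2=k^2. \tag{3}$$

Substituting (3) into (1) gives $D_{\mathrm{KL}}(q_m\|p)\le k(k-1)/(p_{\min}m^2)$. $\square$

## B Proofs of Further Properties

Nothing in this appendix is needed for Theorem 1.

*Proof of Corollary 1.* We use induction on $t$. The case $t=0$ is the strong law of large numbers for the i.i.d. initial states.

For the step from $t$ to $t+1$, fix $s'\in\mathcal S_{t+1}$. Let $(S_{i,t},A_{i,t})$ be the state and action at time $t$ of trajectory $i$, and define

$$M_n=\sum_{i=1}^n\Big(\mathbf 1\{S_{i,t+1}=s'\}-P(s'|S_{i,t},A_{i,t})\Big).$$

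This is a martingale with $M_0=0$ and increments in $[-1,1]$. For any such martingale, the Azuma–Hoeffding inequality gives $\Pr(|M_n|\ge n\varepsilon)\le2e^{-n\varepsilon^2/2}$. By the Borel–Cantelli lemma, $M_n/n\to0$ almost surely.

Let $e_n(s,a)$ be the excess of $a$ at $s$ after $n$ trajectories. It is zero if $s$ has not been visited, and $|e_n(s,a)|\le k$ always by (3). A pair $(s,a)$ with $s\in\mathcal S_t$ occurs $n\,d_n^t(s)\pi_e(a|s)+e_n(s,a)$ times, so

$$d_n^{t+1}(s')=\sum_{s\in\mathcal S_t}\sum_a\Big(d_n^t(s)\,\pi_e(a|s)+\frac{e_n(s,a)}{n}\Big)P(s'|s,a)+\frac{M_n}{n}.$$

By the induction hypothesis, the right side converges almost surely to $\sum_{s,a}d_{\pi_e}^t(s)\pi_e(a|s)P(s'|s,a)=d_{\pi_e}^{t+1}(s')$. $\square$

*Proof of Remarks 1 and 2.* Inequality (2) uses only that the chosen action was not over-sampled, which proves Remark 1.

With initial data, the gradient calculation is unchanged. An action used after visit $m_0$ still satisfies (2), and any other action has $x_m(a)\le x_{m_0}(a)$. Hence $c-x_m(a)\ge0$ for all $a$. Repeating (3) with $c$ in place of 1 gives $\sum_a x_m(a)^2\le c^2k(k-1)$, and (1) finishes the proof. $\square$

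*Proof of Remark 3.* Fix an action $a$. Since $k\ge2$, we have $0<p(a)<1$. Pinsker's inequality, $D_{\mathrm{KL}}(q\|p)\ge\frac12\|q-p\|_1^2$, gives $mD_{\mathrm{KL}}(q_m\|p)\ge2x_m(a)^2/m$. By the central limit theorem for the binomial, the right side converges in distribution to $2p(a)(1-p(a))Z^2$, where $Z$ is standard normal. This limit is almost surely positive, so $mD_{\mathrm{KL}}(q_m\|p)$ does not tend to zero in probability. $\square$
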